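# An instance-optimal monotone model function method for choosing regularization parameters in linear inverse problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We improve the convergence theorem of Xie and Zou (2002 *Inverse Problems* **18** 631–43) for the Morozov and damped Morozov principles in Hilbert spaces. Starting from an upper bound $\bar\beta$ for the Morozov parameter $\beta^*$, the new algorithm uses one Tikhonov solve per step and decreases to $\beta^*$ without ever passing it. Our main result is that it is optimal on each individual problem. After any number of solves, its parameter is at least as close to $\beta^*$ as that of every deterministic method which is guaranteed not to pass $\beta^*$ and takes its right-hand sides from the span of the vectors already computed. In infinite-dimensional spaces, arbitrary right-hand sides can be allowed if the competing method is run on a suitable isometric copy of the problem. A relative error $\varepsilon\le\frac12$ is reached within $5\ln(\bar\beta/\beta^*)+\log_p\log_2(1/\varepsilon)+4$ solves, where $p=1+\sqrt2$ for damping exponents $\gamma>1$ and $p=3$ for $\gamma=1$. No deterministic method that is guaranteed not to pass $\beta^*$ can raise $p$ or avoid a term proportional to $\ln(\bar\beta/\beta^*)$. All results assume exact arithmetic.

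## 1. Introduction

The quality of a Tikhonov approximation to an ill-posed problem depends on the regularization parameter. When the noise level is known, this parameter is commonly defined as the root $\beta^*$ of the Morozov equation or of its damped version [2, 11, 14]. Each evaluation of that equation costs a regularized solve, and the systems become less stable as the parameter decreases. It is therefore desirable to approach $\beta^*$ from above, with as few solves as possible.

Model function methods for this task go back to Ito and Kunisch [7] and Kunisch and Zou [12]. Xie and Zou [20] introduced a relaxed two-parameter model. Their main result [20, theorem 4.2] says that the iterates either decrease strictly to $\beta^*$ or terminate at some value not exceeding $\beta^*$. It gives no rate, and in the second case it gives no bound on the error. Jin, Zhao and Zou [8] extended the approach to nonsmooth penalties by means of Padé approximation.

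Faster zero-finders are also known. Wang and Xiao [19] and Reichel and Shyshkov [16] obtained cubic convergence. Their methods use derivatives of the residual and hence at least two solves per step, which gives an order of at most $\sqrt3$ per solve. For the undamped principle, Lu, Pereverzev, Shao and Tautenhahn [13] constructed globally and monotonically convergent Newton-type iterations. Bounds from Gauss quadrature go back to Golub and von Matt [5], and Gazzola and Sabaté Landman [3] combined them with Newton steps in a monotone iteration. These works analyse particular schemes, and leave open how fast a monotone scheme can be.

This paper answers that question exactly, for each problem and each number of solves. We project the equation onto the span of the data and of the images of the computed solutions, and take the root of the projected Morozov equation as the next parameter. The resulting algorithm never passes $\beta^*$, has a computable error bound, and converges at a rate that depends on the problem only through $\bar\beta/\beta^*$ (theorem 4.3). Our main result, theorem 5.2, shows that no deterministic method which is guaranteed not to pass $\beta^*$ can be ahead of it at any step. This holds on the given problem if the competitor works in the span of the computed vectors, and otherwise, in infinite dimensions, on an isometric copy. The key is lemma 3.2: lowering an interpolation point towards the point of evaluation improves the model and all its derivatives. Consequently, a shorter step now can never be compensated later.

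Several of our tools are known. The projection is that of the dual least squares method [2], and the error formula in lemma 3.1 is the classical one for multipoint Padé approximants [6]. Van Assche and Vanherwegen [18] showed that the nodes of rational quadrature rules depend monotonically on the poles. Kindermann [9] studied spans of Tikhonov solutions as regularization methods and compared their least squares residuals with those of polynomial Krylov spaces. Extended Krylov spaces are used for secular equations in [1]. The order $1+\sqrt2$ occurs in the subspace method of Kressner, Lu and Vandereycken [10] for eigenvalue optimization, and our treatment of arbitrary right-hand sides adapts an argument of Nemirovsky [15]. To our knowledge, the comparison in lemma 3.2 and the resulting optimality theorem are new.

We count linear solves and operator products, but not orthogonalizations or the work on the small projected problems. Randomized methods are not covered by the optimality result. Neither are methods that may solve below $\beta^*$, such as bisection in $\ln\beta$, which can be faster far from the root.

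## 2. Tikhonov regularization and its spectral form

Let $T:X\to Y$ be a bounded linear operator between real Hilbert spaces. We write $z$ for the noisy data and $\delta>0$ for the noise level. For $\beta>0$ let

$$F(\beta)=\min_{f\in X}\Big\{\tfrac12\|Tf-z\|^2+\tfrac\beta2\|f\|^2\Big\}.$$

The minimizer $f(\beta)$ solves

$$T^*Tf+\beta f=T^*z. \tag{2.1}$$

Put $A=TT^*$, let $\sigma$ be the spectral measure of $A$ associated with $z$, and define

$$S(\beta)=\big((A+\beta)^{-1}z,z\big)=\int\frac{d\sigma(\lambda)}{\lambda+\beta},\qquad \mu=\inf_{f\in X}\|Tf-z\|.$$

Then $2F(\beta)=\beta S(\beta)$ and $\mu^2=\sigma(\{0\})$.

### The Morozov equation

For $\gamma\in[1,\infty]$ the equation to be solved is

$$G(\beta):=\tfrac12\|Tf(\beta)-z\|^2+\tfrac12\beta^\gamma\|f(\beta)\|^2=\tfrac12\delta^2. \tag{2.2}$$

For $\gamma=\infty$ the damping term is omitted. Equivalently, $G=F+(\beta^\gamma-\beta)F'$.

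We fix a number $\bar\beta\in(0,\infty)$, and assume $\bar\beta\le1$ if $1<\gamma<\infty$. Set $w=w(\beta)=\beta^{\gamma-1}$, with $w=0$ for $\gamma=\infty$. On $(0,\bar\beta]$ this function is nondecreasing with values in $[0,1]$. With $x=\beta/(\lambda+\beta)$, the spectral theorem gives

$$2G(\beta)=\int\big[wx+(1-w)x^2\big]\,d\sigma=w\beta S(\beta)-(1-w)\beta^2S'(\beta). \tag{2.3}$$

Hence $G\le F$ on $(0,\bar\beta]$ and $G(0+)=\frac12\mu^2$. Moreover, $G$ is strictly increasing on $(0,\bar\beta]$ if $T^*z\ne0$, and constant otherwise.

We call the problem $(T,z)$ *admissible* if

$$\mu<\delta,\qquad G(\bar\beta)\ge\tfrac12\delta^2. \tag{2.4}$$

In that case $T^*z\neq0$, and (2.2) has a unique root $\beta^*\in(0,\bar\beta]$. The assumptions of [20, theorem 4.2] imply (2.4), with $\bar\beta$ equal to the initial guess. From now on $(T,z)$ is admissible.

## 3. A projected model function for $F(\beta)$

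Let $B=(b_1,\dots,b_n)$, $n\ge0$, be a list of numbers in $(0,\infty]$. Repetitions are allowed, the order is irrelevant, and $\min\emptyset=\infty$. Define

$$\omega_B(\lambda)=\prod_{j=1}^n\Big(1+\frac{\lambda}{b_j}\Big),\qquad K_B=\{\varphi(A)\,\omega_B(A)^{-1}z:\ \varphi\text{ a polynomial},\ \deg\varphi\le n\}.$$

Note that $z\in K_B$. If the $b_j$ are finite and distinct, partial fractions give

$$K_B=\operatorname{span}\{z,Tf(b_1),\dots,Tf(b_n)\}. \tag{3.1}$$

Let $P_B$ be the orthogonal projection onto $K_B$. We denote by $m_B$, $S_B$ and $G_B$ the functions $F$, $S$ and $G$ of the projected problem $(P_BT,z)$, and call $m_B$ the *model function*.

To compute it, take an orthonormal basis $\{v_i\}$ of $K_B$. Let $\tau_i\ge0$ be the eigenvalues of the matrix with entries $(T^*v_i,T^*v_j)$, and let $c_i$ be the squared components of $z$ along its orthonormal eigenvectors. Then

$$m_B(\beta)=\frac12\|z\|^2-\frac12\sum_i\frac{c_i\tau_i}{\tau_i+\beta}. \tag{3.2}$$

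In the case (3.1) no further application of $T^*$ is needed, since $T^*Tf(b)=T^*z-bf(b)$ by (2.1).

The model in [20] has the form (3.2) with a single pole. It results from minimizing over the multiples of the latest solution, so it lies above $F$. Our model projects in the data space and lies below $F$, as the next lemma shows. Write $D_B=S-S_B$.

**Lemma 3.1.** *For $\beta>0$ not in $B$,*

$$D_B(\beta)=\min\Big\{\int\frac{R(\lambda)^2}{\lambda+\beta}\,d\sigma:\ R\,\omega_B\text{ a polynomial of degree}\le n+1,\ R(-\beta)=1\Big\}. \tag{3.3}$$

*If $\sigma$ has at most $n+1$ support points, then $D_B\equiv0$. Otherwise, let $Q_B$ be the monic orthogonal polynomial of degree $n+1$ for $\omega_B^{-2}d\sigma$. Let $\theta_0,\dots,\theta_n\in[0,\|T\|^2]$ be its zeros, and put $q_B(\beta)=\prod_i(\beta+\theta_i)$. Then $q_BS_B$ is a polynomial, and for all $\beta>0$*

$$D_B(\beta)=\frac{\omega_B(-\beta)^2}{q_B(\beta)^2}\,I_B(\beta),\qquad I_B(\beta)=\int\frac{Q_B(\lambda)^2}{\omega_B(\lambda)^2}\,\frac{d\sigma(\lambda)}{\lambda+\beta}>0. \tag{3.4}$$

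**Proof.** For $y\in K_B$ and $r=z-(A+\beta)y$ we have

$$\big((A+\beta)^{-1}r,r\big)=S(\beta)-2(y,z)+\big((A+\beta)y,y\big).$$

This is minimal at the Galerkin solution $y_B$, characterized by $r\perp K_B$. Since $S_B(\beta)=(y_B,z)$, the minimum is $D_B(\beta)$. For $y=\varphi(A)\omega_B(A)^{-1}z$ we have $r=R(A)z$ with $R=1-(\lambda+\beta)\varphi/\omega_B$. When $\beta\notin B$, these are exactly the functions in (3.3).

If $\sigma$ has at most $n+1$ support points, then $K_B$ contains every function of $A$ applied to $z$, so $D_B=0$.

Otherwise $Q_B$ exists, and its zeros are real and lie in the convex hull of the support of $\sigma$ [17, section 3.3]. The condition $r\perp K_B$ says that $\omega_B-(\lambda+\beta)\varphi$ is a multiple of $Q_B$. Evaluation at $\lambda=-\beta$ shows that the factor is $\omega_B(-\beta)/Q_B(-\beta)$, which gives (3.4). Finally,

$$Q_B(-\beta)\varphi(\lambda)=\frac{\omega_B(\lambda)Q_B(-\beta)-Q_B(\lambda)\omega_B(-\beta)}{\lambda+\beta}$$

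is a polynomial in $\lambda$ and $\beta$. Integration against $\omega_B^{-1}d\sigma$ shows that $q_BS_B$ is a polynomial. □

By (3.4), $m_B$ matches $F$ and $F'$ at each finite entry of $B$. In particular,

$$G_B(b)=G(b)\qquad\text{for } b\in B,\ b\le\bar\beta. \tag{3.5}$$

### Monotonicity with respect to the interpolation points

A smooth function $h$ is *completely monotone* on an interval if $(-1)^ih^{(i)}\ge0$ there for all $i\ge0$. Sums and products of such functions are completely monotone.

**Lemma 3.2.** *Let $B'$ arise from $B$ by increasing some entries and deleting some entries. Then $S-S_B$ and $S_B-S_{B'}$ are completely monotone on $(0,\min B)$. Consequently,*

$$G_{B'}(\beta)\le G_B(\beta)\le G(\beta)\qquad\text{for }0<\beta\le\min\{\bar\beta,\min B\}. \tag{3.6}$$

*Suppose also that $\sigma$ has infinite support and $\beta<\min B$. Then the second inequality is strict, and so is the first if at least one entry has been strictly increased.*

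**Proof.** The functions $1-\beta/b_j$, $1/(\beta+\theta_i)$ and $I_B$ are positive and completely monotone on $(0,\min B)$. By (3.4), $D_B$ is completely monotone there.

For $S_B-S_{B'}$ it suffices to change one entry at a time, because the smallest entry never decreases in this process. Let $B$ consist of a list $C$ and one more entry $b$, with $n$ entries in total. If $\sigma$ has at most $n+1$ support points, then $S_B=S$ and the claim has just been proved. We therefore assume that it has more. Put $d=\deg\omega_C$.

*Increasing an entry.* Replace $b$ by $b'\in(b,\infty]$. By lemma 3.1,

$$S_B-S_{B'}=D_{B'}-D_B=\frac{H}{q_Bq_{B'}}$$

with a polynomial $H$. As $\beta\to\infty$, both $D_B$ and $D_{B'}$ are $O(\beta^{2d-2n-1})$. Since $q_Bq_{B'}$ has degree $2n+2$, it follows that $\deg H\le2d+1$.

By (3.4), $H(\beta)=\omega_C(-\beta)^2\ell(\beta)$, where

$$\ell(\beta)=\Big(1-\frac\beta{b'}\Big)^2\frac{q_B}{q_{B'}}\,I_{B'}-\Big(1-\frac\beta b\Big)^2\frac{q_{B'}}{q_B}\,I_B. \tag{3.7}$$

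This function is smooth on $(0,\infty)$, which contains all the zeros of $\omega_C(-\beta)$. Hence $\omega_C(-\beta)^2$ divides $H$, and $\ell$ is a polynomial of degree at most one.

From (3.7) we see that $\ell(b)>0$, and that $\ell(b')<0$ if $b'<\infty$. If $b'=\infty$, then $\ell(\beta)<0$ for large $\beta$, because $q_B/q_{B'}\to1$ while $\beta I_B$ and $\beta I_{B'}$ have positive limits. In both cases the affine function $\ell$ is positive and decreasing on $(0,b]$. Thus

$$S_B(\beta)-S_{B'}(\beta)=\frac{\ell(\beta)\,\omega_C(-\beta)^2}{q_B(\beta)\,q_{B'}(\beta)}$$

is a product of positive completely monotone functions on $(0,\min B)$.

*Deleting an entry.* Now $S_B-S_C=D_C-D_B=H/(q_Bq_C)$ with a polynomial $H$. Both errors are again $O(\beta^{2d-2n-1})$, but $q_Bq_C$ has degree $2n+1$, so $\deg H\le2d$. As before, $\omega_C(-\beta)^2$ divides $H$, so $H=c\,\omega_C(-\beta)^2$ for a constant $c$. Since $K_C\subset K_B$, we have $D_B\le D_C$ and hence $c\ge0$. Complete monotonicity follows.

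Inequality (3.6) now follows from (2.3), and by continuity at the endpoint. In the two strict cases, the relevant difference of $S$-functions is positive and contains a strictly decreasing factor $1/(\beta+\theta_i)$, or has a summand of this kind. Its derivative is therefore negative, and (2.3) gives strict inequality. □

## 4. A monotone multi-parameter algorithm

We have $(P_BT)^*z=T^*z\ne0$ and $\inf_f\|P_B(Tf-z)\|\le\mu<\delta$. So $G_B$ is strictly increasing on $(0,\bar\beta]$, with $G_B(0+)<\frac12\delta^2$. We may therefore define

$$\beta(B)=\max\{\beta\in(0,\bar\beta]:\ G_B(\beta)\le\tfrac12\delta^2\}. \tag{4.1}$$

This is the root of the projected Morozov equation, or $\bar\beta$ if there is no root in $(0,\bar\beta]$. We continue the numbering of the algorithms in [20].

**Multi-parameter algorithm IV**

Compute $T^*z$, and set $k=0$ and $B_0=\emptyset$.

(1) Form the model function (3.2) for $B_k$ and set $\beta_k=\beta(B_k)$.

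(2) Solve (2.1) for $f(\beta_k)$ and compute $Tf(\beta_k)$.

(3) STOP if $G(\beta_k)=\frac12\delta^2$. Otherwise put $B_{k+1}=(\beta_0,\dots,\beta_k)$, set $k:=k+1$ and GOTO (1).

Thus $\beta_k$ is available after $k$ solves. If the algorithm stops, we set all later iterates equal to $\beta^*$.

**Lemma 4.1.** *All iterates lie in $[\beta^*,\bar\beta]$. If $\beta_k>\beta^*$, then $\beta_{k+1}<\beta_k$ and $G_{B_{k+1}}(\beta_{k+1})=\frac12\delta^2$.*

**Proof.** If all entries of $B_k$ are at least $\beta^*$, then $G_{B_k}(\beta^*)\le G(\beta^*)=\frac12\delta^2$ by (3.6), so $\beta_k\ge\beta^*$. This proves the first claim by induction. If $\beta_k>\beta^*$, then $G_{B_{k+1}}(\beta_k)=G(\beta_k)>\frac12\delta^2$ by (3.5), which gives the second. □

The next estimate involves only the iterates, so it can be used as a rigorous stopping test.

**Lemma 4.2.** *Let $2\le n\le k$ and $\beta_k>\beta^*$. Put $u_j=\beta_j/\beta_k-1$ and*

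$$M=\frac{u_{k-1}^2u_{k-2}^2}{4(1+u_{k-2})}\prod_{j=k-n}^{k-3}\Big(\frac{u_j}{2+u_j}\Big)^2,\qquad L=2n+3+2\sum_{j=k-n}^{k-1}\frac1{u_j}.$$

*Then $1-\beta^*/\beta_k\le LM$. If $\gamma=1$, then $1-\beta^*/\beta_k\le M$.*

**Proof.** Write $\beta=\beta_k$, $w=w(\beta)$, $e=1-\beta^*/\beta$ and $x_*=\beta^*/(\lambda+\beta^*)$. Put $J=\int x^2(1-x)\,d\sigma$, which is positive because $T^*z\ne0$.

We have $w(\beta^*)\le w$ and

$$x-x_*=\frac{\lambda(\beta-\beta^*)}{(\lambda+\beta)(\lambda+\beta^*)}\ge e\,x(1-x).$$

Hence (2.3) gives

$$2G(\beta)-\delta^2\ge\int\big[w(x-x_*)+(1-w)(x^2-x_*^2)\big]d\sigma\ge\int x(x-x_*)\,d\sigma\ge eJ. \tag{4.2}$$

Let $C=(\beta_{k-n},\dots,\beta_{k-1})$. By (3.6), $G_C(\beta)\le G_{B_k}(\beta)=\frac12\delta^2$, so

$$2G(\beta)-\delta^2\le w\beta D_C(\beta)-(1-w)\beta^2D_C'(\beta).$$

In particular $D_C\not\equiv0$. Logarithmic differentiation of (3.4) yields

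$$-\frac{\beta D_C'(\beta)}{D_C(\beta)}=2\sum_{j=k-n}^{k-1}\frac1{u_j}+2\sum_{i=0}^n\frac{\beta}{\beta+\theta_i}-\frac{\beta I_C'(\beta)}{I_C(\beta)}\le L. \tag{4.3}$$

Together with (4.2), this shows that $eJ\le(w+(1-w)L)\,\beta D_C(\beta)$.

It remains to prove $\beta D_C(\beta)\le MJ$. With $a=\beta_{k-2}$ and $b=\beta_{k-1}$, we use in (3.3) the function

$$R(\lambda)=-\frac\lambda\beta\cdot\frac{a-\beta}{\lambda+a}\cdot\frac{b-\beta}{\lambda+b}\prod_{j=k-n}^{k-3}\Big(\frac{\beta_j-\lambda}{\beta_j+\lambda}\cdot\frac{\beta_j-\beta}{\beta_j+\beta}\Big).$$

For $\lambda\ge0$ we have

$$\frac{\lambda}{(\lambda+a)^2}\le\frac1{4a},\qquad \lambda+\beta\le\lambda+b,\qquad|\beta_j-\lambda|\le\beta_j+\lambda.$$

Since $x(1-x)=\beta\lambda/(\lambda+\beta)^2$, these inequalities give $R^2\le Mx(1-x)$. Therefore $\beta D_C(\beta)\le\int xR^2\,d\sigma\le MJ$. □

**Theorem 4.3.** *For every admissible problem, the iterates of algorithm IV decrease strictly as long as they differ from $\beta^*$, never fall below $\beta^*$, and converge to $\beta^*$. Let $p=1+\sqrt2$ if $\gamma>1$, let $p=3$ if $\gamma=1$, and put $k_0=\lfloor5\ln(\bar\beta/\beta^*)\rfloor+3$. Then*

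$$0\le\frac{\beta_k-\beta^*}{\beta^*}\le2^{-p^{\,k-k_0}}\qquad\text{for all }k\ge k_0. \tag{4.4}$$

**Proof.** In view of lemma 4.1, only (4.4) remains to be proved. Put $\varepsilon_k=\beta_k/\beta^*-1$. The estimates below are trivial at indices with $\varepsilon_k=0$.

Let $k_1$ be the first $k\ge2$ with $\beta_{k-2}/\beta_k\le\frac32$. For $i=\lfloor(k_1-1)/2\rfloor$ we have

$$(3/2)^i\le\beta_0/\beta_{2i}\le\bar\beta/\beta^*.$$

Since $2/\ln\frac32<5$, it follows that $k_1\le2i+2\le k_0-1$.

Apply lemma 4.2 with $k=k_1$ and $n=2$. Since $u_{k-1}\le u_{k-2}\le\frac12$,

$$1-\frac{\beta^*}{\beta_{k_1}}\le\frac{7u_{k-2}^4+4u_{k-2}^3}{4(1+u_{k-2})}\le\frac5{32}.$$

Hence $\varepsilon_j\le\frac5{27}<\frac15$ for all $j\ge k_1$.

Now take $k=k_1+n$ with $n\ge2$. In lemma 4.2 we have $u_{k-1}\le u_j\le\varepsilon_j<\frac15$ for $k_1\le j<k$. Therefore

$$L\le\frac{3n}{u_{k-1}},\qquad M\le4^{1-n}\prod_{j=k_1}^{k-1}u_j^2,\qquad\varepsilon_k\le\frac65\Big(1-\frac{\beta^*}{\beta_k}\Big).$$

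Since $\frac{18}{5}n\,4^{1-n}<2$, we obtain

$$\varepsilon_k\le2\varepsilon_{k-1}\prod_{j=k_1}^{k-2}\varepsilon_j^2,\qquad\text{and for }\gamma=1\text{ also}\qquad\varepsilon_k\le\prod_{j=k_1}^{k-1}\varepsilon_j^2. \tag{4.5}$$

For $\gamma>1$, put $a_n=-\log_2(2\varepsilon_{k_1+n})$. Then $a_0,a_1\ge1$, and (4.5) gives

$$a_n\ge a_{n-1}+2\sum_{i\le n-2}a_i\qquad(n\ge2).$$

The sequence $1,1,3,7,17,\dots$ defined by equality here satisfies $\alpha_n=2\alpha_{n-1}+\alpha_{n-2}$. As $p^2=2p+1$, we get $a_n\ge\alpha_n\ge p^{n-1}$.

For $\gamma=1$, put $a_n=-\log_2\varepsilon_{k_1+n}$. Then $a_0,a_1\ge1$ and $a_n\ge2\sum_{i<n}a_i$ for $n\ge2$, so $a_n\ge3^{n-1}$.

In both cases $\varepsilon_{k_1+n}\le2^{-p^{n-1}}$. Since $k_1+1\le k_0$, this implies (4.4). □

Thus a relative error $\varepsilon\le\frac12$ is reached after at most $5\ln(\bar\beta/\beta^*)+\log_p\log_2(1/\varepsilon)+4$ solves. If $\sigma$ has only $N$ support points, lemma 3.1 shows in addition that $\beta_{N-1}=\beta^*$.

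## 5. Optimality of the algorithm

We first specify the competing methods. The spaces $X,Y$ and the numbers $\delta,\gamma,\bar\beta$ are fixed. A *method* is given $z$ and $T^*z$, and learns about $T$ only through *calls*. A call is a triple $(b,v,g)\in(0,\infty]\times Y\times X$, and its answer is

$$T^*v,\quad f,\quad Tf,\quad T^*Tf,\qquad\text{where }f=(I+b^{-1}T^*T)^{-1}(T^*v+g). \tag{5.1}$$

For example, $(b,z/b,0)$ returns $f(b)$, and $(b,0,-f(b)/b)$ returns $f'(b)$. Calls with $b=\infty$ return products with $T$ and $T^*$. Each call is an arbitrary deterministic function of the initial data and the earlier answers.

Let $(b_k,v_k,g_k)$ be the call chosen after $k$ answers have been received. The method is *safe* if $b_k\ge\beta^*$ for all $k$ and all admissible problems. An upper bound for $\beta^*$ that a method outputs can be regarded as the parameter of one further call, so such outputs are included.

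Put $W_0=\operatorname{span}\{z\}$, and obtain $W_{k+1}$ from $W_k$ by adding the vector $Tf$ returned by the call $(b_k,v_k,g_k)$. We speak of a *span method* if always $v_k\in W_k$ and $g_k\in T^*W_k$. These two spaces are the spans of the vectors that the method has received so far in $Y$ and in $X$.

Algorithm IV is a safe span method. For $\gamma=\infty$, so is Newton's method in the variable $1/\beta$ started at $\bar\beta$, because $G$ is convex and decreasing in that variable.

Given a run of a method, write $K_j=K_{(b_0,\dots,b_{j-1})}$. By the definition of these spaces,

$$K_j\subset K_{j+1},\qquad (I+A/b_j)^{-1}K_j\subset K_{j+1},\qquad A(I+A/b_j)^{-1}K_j\subset K_{j+1}. \tag{5.2}$$

**Lemma 5.1.** *Let $Z=\ker T^*\cap\{z\}^\perp$. Suppose that the first $k$ calls of a method on $(T,z)$ satisfy*

$$v_j\in K_j+Z,\qquad g_j\in T^*K_j+\ker T\qquad(0\le j<k), \tag{5.3}$$

*and let $B=(b_0,\dots,b_{k-1})$. Then there is an admissible problem with the same initial data and the same answers to these calls whose Morozov parameter is $\beta(B)$. In particular, a safe method has $b_k\ge\beta(B)$.*

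**Proof.** Let $P=P_B$ and $T_t=(P+t(I-P))T$ for $0\le t\le1$. Since $K_B\subset\operatorname{span}\{z\}+\operatorname{ran}A$, we have $Z\perp K_B$. Hence $T_t^*=T^*$ on $K_B+Z$. In particular, $T_t^*z=T^*z$ and $T_t^*v_j=T^*v_j$.

Let $f$ be the solution returned by the call $(b_j,v_j,g_j)$. By (5.3), $T^*v_j+g_j=T^*y+h$ with $y\in K_j$ and $h\in\ker T$. By (5.2),

$$Tf=A(I+A/b_j)^{-1}y\in K_B.$$

Therefore $T_tf=Tf$ and $T_t^*T_tf=T^*Tf$. So $f$ also solves the system in (5.1) for $T_t$, and the answers are the same for all $t$.

The operator $P+t(I-P)$ is a contraction that fixes $z$. Hence $\inf_f\|T_tf-z\|\le\mu<\delta$ for all $t$.

If $G_B(\bar\beta)\ge\frac12\delta^2$, then $(T_0,z)$ is admissible and its Morozov parameter is $\beta(B)$. Otherwise $\beta(B)=\bar\beta$. The value at $\bar\beta$ of the Morozov function of $(T_t,z)$ is continuous in $t$. It is below $\frac12\delta^2$ at $t=0$ and at least $\frac12\delta^2$ at $t=1$. For some $t$ it equals $\frac12\delta^2$, and this $(T_t,z)$ is the required problem.

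The method chooses the same $b_k$ on both problems, which gives the last claim. □

**Theorem 5.2.** *Let $(T,z)$ be admissible, let $\beta_k$ be the iterates of algorithm IV, and consider any safe method.*

*(a) If it is a span method, then its parameters on $(T,z)$ satisfy*

$$\beta^*\le\beta_k\le b_k\qquad\text{for all }k\ge0. \tag{5.4}$$

*If, in addition, $\sigma$ has infinite support, $\beta^*<\bar\beta$, and $b_j\ne\beta_j$ for some $j$, then $\beta_k<b_k$ for all $k\ge j$.*

*(b) Let $X$ and $Y$ be infinite dimensional, with no restriction on the right-hand sides. For every $k$ there are linear isometries $U:Y\to Y$ and $V:X\to X$, with $Uz=z$, such that the parameters of the method on $(UTV^*,z)$ satisfy $\beta_j\le b_j$ for all $j\le k$. This problem has the same $F$, the same $\beta^*$ and the same iterates $\beta_j$ as $(T,z)$.*

**Proof.** (a) By (5.2) and induction, $W_j\subset K_j$. So (5.3) holds for all calls.

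Assume $b_j\ge\beta_j$ for all $j<k$. If $\beta_k=\beta^*$, then $b_k\ge\beta_k$ because the method is safe. Otherwise, $B=(b_0,\dots,b_{k-1})$ arises from $B_k$ by increasing entries, and $\beta_k\le\min B_k$ by lemma 4.1. Lemma 3.2 gives

$$G_B(\beta_k)\le G_{B_k}(\beta_k)\le\tfrac12\delta^2. \tag{5.5}$$

Thus $\beta(B)\ge\beta_k$, and lemma 5.1 yields $b_k\ge\beta_k$. This proves (5.4).

Under the additional assumptions, the strict form of (3.6) gives $\beta_k>\beta^*$ for all $k$ by induction. For $k>j$ we then have $\beta_k<\min B_k\le\bar\beta$, and the first inequality in (5.5) is strict. Hence $b_k\ge\beta(B)>\beta_k$.

(b) We construct $U$ and $V$ while the method runs. Here $K_j$ refers to $(T,z)$ and to the parameters chosen so far. At stage $j$, the isometry $U$ is defined on $K_j$ and $V$ is defined on $T^*K_j$. We also keep finite-dimensional spaces $Y_j\perp UK_j$ and $X_j\perp VT^*K_j$. Initially $Uz=z$, $VT^*z=T^*z$, and $Y_0$ and $X_0$ are trivial.

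Decompose the vectors of the next call orthogonally as

$$v_j=Uy+v',\qquad g_j=VT^*y'+g',$$

where $y,y'\in K_j$, $v'\perp UK_j$ and $g'\perp VT^*K_j$. Put $Y_{j+1}=Y_j+\operatorname{span}\{v'\}$ and $X_{j+1}=X_j+\operatorname{span}\{g'\}$. Extend $U$ isometrically to $K_{j+1}$ and $V$ to $T^*K_{j+1}$, keeping their ranges orthogonal to $Y_{j+1}$ and $X_{j+1}$ respectively. This is possible because $X$ and $Y$ are infinite dimensional.

With $f_0=T^*(I+A/b_j)^{-1}(y+y')$, return the answer

$$VT^*y,\qquad Vf_0+g',\qquad UTf_0,\qquad VT^*Tf_0. \tag{5.6}$$

These vectors are defined by (5.2). After $k$ calls, extend $U$ and $V$ to isometries of the whole spaces, with ranges orthogonal to $Y_k$ and $X_k$.

Let $\tilde T=UTV^*$. Then

$$\tilde TV=UT,\qquad\tilde T^*U=VT^*,\qquad X_k\subset\ker\tilde T,\qquad Y_k\subset\ker\tilde T^*\cap\{z\}^\perp.$$

Substitution shows that $\tilde T^*z=T^*z$ and that (5.6) is the correct answer (5.1) for $\tilde T$.

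Since $\tilde T\tilde T^*=UAU^*$ and $Uz=z$, the problem $(\tilde T,z)$ has spectral measure $\sigma$, and its spaces (3.1) and $K_j$ are the images under $U$ of those of $(T,z)$. It therefore has the same $F$, the same models and the same iterates as $(T,z)$. Its first $k$ calls satisfy (5.3), so the induction in (a) gives $\beta_j\le b_j$ for $j\le k$. □

The proof also says something about span methods that are not known to be safe, such as algorithm III of [20]. Suppose such a method first gets ahead of algorithm IV at step $k$, so that $b_k<\beta_k$. Then there is an admissible problem that has given it exactly the same answers and on which $b_k$ lies below the Morozov parameter.

### 5.1. Two extensions

For lists with repeated entries, $K_B$ can be generated by iterated Tikhonov steps. Start with $v=z$. For each entry $b$, make the call $(b,v,0)$, add $Tf$ to the space, and replace $v$ by $v-Tf/b$.

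*Several solves with one factorization.* Fix positive integers $\nu_0,\nu_1,\dots$, and consider methods whose $k$th round consists of $\nu_k$ calls with a common parameter $b_k$. Modify algorithm IV by entering each $\beta_j$ into the list $\nu_j$ times. Then theorem 5.2 holds with $k$ counting rounds. Indeed, the proof of lemma 4.1 is unchanged, lemma 5.1 applies to all calls of the first $k$ rounds, and the two lists in (5.5) are again ordered entry by entry.

*Other parameter choice rules.* Since lemma 3.2 controls all derivatives, we may replace (2.3) by

$$2G(\beta)=\int\Phi(\beta,\lambda)\,d\sigma(\lambda),\qquad\Phi(\beta,\lambda)=\sum_{i=1}^r\frac{c_i(\beta)}{(\lambda+\beta)^i}. \tag{5.7}$$

We assume that the $c_i$ are continuous and nonnegative on $(0,\bar\beta]$ and that $\Phi(\beta,0)=1$. For each $\lambda>0$, we assume that $\Phi(\cdot,\lambda)$ is strictly increasing with limit $0$ as $\beta\to0$. Examples are $\Phi=x^3$, the modified discrepancy principle of Raus and Gfrerer [2, 4], and $\Phi=x^{2\nu}$, the discrepancy principle for $\nu$-fold iterated Tikhonov regularization. Admissibility and $\beta(B)$ are defined by (2.4) and (4.1), as before.

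**Proposition 5.3.** *For the rule (5.7) and an admissible problem, the sequence $\beta_k=\beta(B_k)$, with $B_k=(\beta_0,\dots,\beta_{k-1})$, is nonincreasing and converges to $\beta^*$. Inequality (5.4) holds for every safe span method, and theorem 5.2(b) remains valid.*

**Proof.** The function $G$ is a nonnegative combination of the functions $(-1)^iS^{(i)}$, so lemma 3.2 again gives (3.6). As in lemma 4.1, it follows that $\beta_k\ge\beta^*$.

We prove $\beta_{k+1}\le\beta_k$ by induction. This is clear if $\beta_k=\bar\beta$. Otherwise $\beta_k=\min B_{k+1}$, and (3.6) gives $G_{B_{k+1}}(\beta_k)\ge G_{B_k}(\beta_k)=\frac12\delta^2$, which proves the claim.

The proof of lemma 5.1 is unchanged. The non-strict inequalities in theorem 5.2 use only that lemma, (3.6) and $\beta^*\le\beta_k\le\min B_k$, so they remain valid.

To prove convergence, let $C$ consist of the last $r$ entries of $B_k$. By (3.6),

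$$0\le G(\beta_k)-\tfrac12\delta^2\le(G-G_C)(\beta_k).$$

If $D_C\equiv0$ there is nothing to prove, so we use (3.4). The polynomial $\omega_C(-\beta)^2$ is a product of $2r$ affine factors with bounded slopes. At $\beta=\beta_k$ each factor tends to zero as $k\to\infty$, since $\beta_k$ has a positive limit. The derivatives of $I_C/q_C^2$ of order below $r$ are bounded on $[\beta^*,\bar\beta]$ uniformly in $k$, because $\theta_i\in[0,\|T\|^2]$ and $\omega_C\ge1$ on the support of $\sigma$. Hence $D_C^{(i)}(\beta_k)\to0$ for $i<r$, and $G(\beta_k)\to\frac12\delta^2$. □

## 6. An example

We return to the Morozov equation (2.2). By theorem 5.2, a lower bound for the iterates of algorithm IV is a lower bound for all safe methods. One example, treated analytically, shows that both terms in the count following theorem 4.3 are necessary.

Let $X=Y=\ell^2$ and

$$T=\operatorname{diag}(0,1,4^{-1},4^{-2},\dots),\qquad z=(1,1,2^{-1},2^{-2},\dots),\qquad\bar\beta=1.$$

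The measure $\sigma$ has mass $1$ at $0$ and mass $\sqrt{t_i}$ at $t_i=16^{-i}$, $i\ge0$. For every $\gamma$ and every $\delta$ with $1<\delta^2<\frac54$, the problem is admissible and $\beta^*<1$. Moreover, $\beta^*\to0$ as $\delta\downarrow1$.

**Proposition 6.1.** *For these problems there is a constant $c=c(\gamma,\delta)$ such that, with $p$ as in theorem 4.3,*

$$\beta_k\ge16^{-k-1},\qquad\frac{\beta_k-\beta^*}{\beta^*}\ge\exp(-c\,p^k)\qquad\text{for all }k\ge0. \tag{6.1}$$

**Proof.** *First inequality.* Let $B=(t_1,\dots,t_k)$ and $\beta=t_{k+1}$. We show that $G_B(\beta)<\frac12\delta^2$. Put

$$\pi(\lambda)=\lambda\prod_{i=0}^k(\lambda-t_i),\qquad\Omega(\lambda)=\prod_{i=0}^k(\lambda+t_i),\qquad\Pi=\prod_{i\ge1}\frac{1+16^{-i}}{1-16^{-i}}<1.15.$$

For any $R$ in (3.3), the function $R\,\Omega/(1+\lambda)$ is a polynomial of degree at most $k+1$. Lagrange interpolation at the $k+2$ zeros $s$ of $\pi$ gives

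$$1\le\frac{R(-\beta)}{1-\beta}\le\sum_s\ell_s|R(s)|,\qquad\ell_s=\Big|\frac{\pi(-\beta)\,\Omega(s)}{\Omega(-\beta)\,\pi'(s)\,(s+\beta)}\Big|.$$

We have

$$\Big|\frac{\pi(-\beta)}{\Omega(-\beta)}\Big|\le\beta\Pi,\qquad\Big|\frac{\Omega(0)}{\pi'(0)}\Big|=1,\qquad\Big|\frac{\Omega(t_i)}{\pi'(t_i)}\Big|\le2\Pi^2.$$

So $\ell_0\le\Pi$ and $\ell_{t_i}\le2\Pi^3\beta/(t_i+\beta)$. Apply the Cauchy–Schwarz inequality to the minimizer in (3.3). Since $\sqrt\beta\le\frac14$, this gives

$$\frac1{\beta D_B(\beta)}\le\Pi^2+4\Pi^6\sum_{i=0}^k\frac{\beta}{t_i^{3/2}}\le\Big(\frac{\Pi^2}4+\frac{4\Pi^6}{63}\Big)\frac1{\sqrt\beta}<\frac1{2\sqrt\beta}.$$

On the other hand,

$$2F(\beta)-1=\sum_{i\ge0}\frac{\beta\sqrt{t_i}}{t_i+\beta}\le\sqrt\beta\,\Big(\frac12+2\sum_{l\ge1}4^{-l}\Big)=\frac76\sqrt\beta.$$

Hence $2G_B(\beta)\le2m_B(\beta)=2F(\beta)-\beta D_B(\beta)<1<\delta^2$.

If $\beta_j\ge t_{j+1}$ for all $j<k$, then (3.6) gives $G_{B_k}(t_{k+1})\le G_B(t_{k+1})<\frac12\delta^2$. Thus $\beta_k\ge t_{k+1}$, and the first inequality follows by induction.

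*Second inequality.* Put $\varepsilon_k=\beta_k/\beta^*-1$, which is positive by the strict form of (3.6). Let $k\ge1$ and $B=B_k$. Below, $c$ denotes various positive constants independent of $k$.

The polynomial $Q_B$ has $k+1$ real zeros. The $k+2$ points $t_0,\dots,t_{k+1}$ are more than $2\cdot16^{-k-1}$ apart, so one of them has distance at least $16^{-k-1}$ from every zero. Thus

$$\int Q_B^2\,d\sigma\ge4^{-k-1}16^{-2(k+1)^2}.$$

We also have $\omega_B\le(1+1/\beta^*)^k$ on $[0,1]$, $q_B(\beta^*)\le2^{k+1}$ and $1-\beta^*/\beta_j\ge\beta^*\varepsilon_j$. Formula (3.4) and its logarithmic derivative therefore give

$$D_B(\beta^*)\ge e^{-ck^2}\prod_{j<k}\varepsilon_j^2,\qquad-\beta^*D_B'(\beta^*)\ge\frac{2D_B(\beta^*)}{\varepsilon_{k-1}}.$$

The integrand in (2.3) is Lipschitz in $\beta\in[\beta^*,1]$, uniformly in $\lambda\ge0$. The spectral measure of the projected problem has total mass $\|z\|^2$. Hence

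$$(G-G_B)(\beta^*)=G_B(\beta_k)-G_B(\beta^*)\le c\,\varepsilon_k.$$

Since $w(\beta^*)<1$ for $\gamma>1$, it follows from (2.3) that

$$\varepsilon_k\ge e^{-ck^2}\varepsilon_{k-1}\prod_{j\le k-2}\varepsilon_j^2\quad(\gamma>1),\qquad\varepsilon_k\ge e^{-ck^2}\prod_{j<k}\varepsilon_j^2\quad(\gamma=1).$$

Take logarithms, and let $\alpha_k$ solve the corresponding recurrence with equality and $\alpha_0=|\ln\varepsilon_0|$. Then $\ln(1/\varepsilon_k)\le\alpha_k$. Subtracting consecutive equations gives

$$\alpha_k=2\alpha_{k-1}+\alpha_{k-2}+O(k)\quad(\gamma>1),\qquad\alpha_k=3\alpha_{k-1}+O(k)\quad(\gamma=1).$$

In both cases $\alpha_k=O(p^k)$. □

By theorem 5.2(a), the bounds (6.1) hold with $b_k$ in place of $\beta_k$ for every safe span method. By theorem 5.2(b), they hold for any other safe method at each given $k$, on an isometric copy of the problem. A safe method therefore needs, in the worst case, at least $\log_{16}(\bar\beta/(2\beta^*))-1$ calls to come within a factor $2$ of $\beta^*$. For fixed $\gamma$ and $\delta$, it needs at least $\log_p\ln(1/\varepsilon)-O(1)$ calls to reach a relative error $\varepsilon$. We do not claim that the constant $5$ in theorem 4.3 is sharp.
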